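\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sV}{\mathsf V}
\newcommand{\cA}{\mathscr A}
\newcommand{\cC}{\mathscr C}
\newcommand{\cG}{\mathscr G}
\newcommand{\cM}{\mathscr M}
\newcommand{\cT}{\mathscr T}

\begin{document}
\title{Approaching the Second-Order Random-Coding Rate of the Wiretap Channel in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar codes achieve the secrecy capacity $C_s$ of the general wiretap channel, but they approach it much more slowly than random codes. We show that efficient decoding does not force this loss. For every finite-alphabet memoryless wiretap channel with $C_s>0$, every fixed error probability $\epsilon\le1/2$ and leakage $\delta\le1/2$, and every $\eta>0$, there are codes of all large lengths $N$ that carry
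$NC_s-\sqrt{N\sV_1}\,Q^{-1}(\epsilon)-\sqrt{N\sV_2}\,Q^{-1}(\delta)-\eta\sqrt N$
bits and are encoded and decoded in polynomial time. Here $\sV_1,\sV_2$ are the dispersions in the random-coding bound of Yang, Schaefer and Poor. The codes use no shared key, and both guarantees hold for every message. With last term $\eta\sqrt{N\log(1/\epsilon\delta)}$, the result extends to polynomially small $\epsilon$ and to $\delta\ge2^{-N^\beta}$, $\beta<1$, which covers strong secrecy. The degree of the polynomial depends on $\eta$, on the channel and on the range of $\epsilon$. The codes are shown to exist by a random choice.
\end{abstract}

\begin{IEEEkeywords}
Wiretap channel, dispersion, semantic security, successive decoding, linear hashing.
\end{IEEEkeywords}

\section{Introduction}

In Wyner's wiretap channel \cite{wyner}, a transmitter is connected to a legitimate receiver by a memoryless channel $W_1:\mathscr X\to\mathscr Y$ and to an eavesdropper by a memoryless channel $W_2:\mathscr X\to\mathscr Z$. All alphabets in this paper are finite. A code of length $N$ consists of a message set $\cM$, a randomized encoder from $\cM$ to $\mathscr X^N$, and a decoder from $\mathscr Y^N$ to $\cM$. The code is public, and the legitimate parties share nothing else.

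\begin{definition}
A code of length $N$ is an \emph{$(N,\epsilon,\delta)$-code} if for every $m\in\cM$
\begin{equation}\label{eq:def}
\Pr(\text{decoding error}\mid m)\le\epsilon,\qquad d_{\rm TV}(P_{Z^N|m},\bar P)\le\delta,
\end{equation}
where $\bar P$ is the average of the distributions $P_{Z^N|m}$.
\end{definition}

The second condition bounds the semantic-security advantage of \cite{btv} by $\delta$ \cite[Theorem 1]{ysp}. By continuity of entropy it also gives $I(M;Z^N)=O(N\delta+\delta\log(1/\delta))$ for every distribution of the message $M$. Thus $\delta=o(1/N)$ implies strong secrecy, $I(M;Z^N)\to0$.

The largest rate compatible with vanishing error and leakage is given by the following result.

\begin{theorem}[\cite{ck}]\label{thm:ck}
The secrecy capacity is $C_s=\max[I(V;Y)-I(V;Z)]$, the maximum being over finite-valued random variables (RVs) with $V\to X\to Y,Z$, $P_{Y|X}=W_1$ and $P_{Z|X}=W_2$.
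\end{theorem}

For such RVs put
\[
i_1(v;y)=\log\frac{P_{Y|V}(y|v)}{P_Y(y)},\quad i_2(v;z)=\log\frac{P_{Z|V}(z|v)}{P_Z(z)},\quad
\sV_1=\E\Var[i_1(V;Y)|V],\quad \sV_2=\E\Var[i_2(V;Z)|V].
\]
Let $Q$ be the Gaussian tail function. Yang, Schaefer and Poor \cite{ysp} showed that for fixed $\epsilon,\delta$ random codes attain
\begin{equation}\label{eq:ysp}
\log|\cM|=NC_s-\sqrt{N\sV_1}\,Q^{-1}(\epsilon)-\sqrt{N\sV_2}\,Q^{-1}(\delta)-O(\log N).
\end{equation}
Their argument gives no efficient encoder or decoder.

Efficient capacity-achieving schemes were first found for degraded symmetric channels, using polar codes \cite{arikan,mv,sv} or invertible extractors \cite{btv}. Gulcu and Barg \cite{gb}, and concurrently Chou and Bloch \cite{cb}, attained $C_s$ with strong secrecy on general wiretap channels. Their schemes chain many polar blocks and consume a secret key of vanishing rate. Chou \cite{chou} later gave a polynomial-time scheme without a key. These are first-order results: the main theorem of \cite{gb} states that any fixed gap to $C_s$ is reached at some length.

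The speed of convergence was studied for polar secrecy codes by Mahdavifar and Abbasi \cite{ma}. For degraded symmetric channels they note that large kernels give gap $N^{-1/2+\alpha}$ for any $\alpha>0$, with weak secrecy. Finite-length studies of particular code families appear in \cite{lb,mktb}. Without an eavesdropper, gap $N^{-1/2+\alpha}$ is attained in quasi-linear time by Guruswami, Riazanov and Ye \cite{gry} and by Wang and Duursma \cite{wd}. None of these results reaches the order $\sqrt N$ of the backoff in \eqref{eq:ysp}.

In this paper we reach that order together with both constants. Fix $\eta>0$, $a>0$ and $0<\beta<1$, and suppose that $C_s>0$. Theorem~\ref{thm:main} states that for large $N$, $N^{-a}\le\epsilon\le1/2$ and $2^{-N^\beta}\le\delta\le1/2$ there is an $(N,\epsilon,\delta)$-code with
\begin{equation}\label{eq:intro}
\log|\cM|\ge NC_s-\sqrt{N\sV_1}\,Q^{-1}(\epsilon)-\sqrt{N\sV_2}\,Q^{-1}(\delta)-\eta\sqrt{N\log\frac1{\epsilon\delta}}
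\end{equation}
whose description length, encoding time and decoding time are polynomial in $N$. No symmetry or degradedness is assumed. Relative to \cite{gb}, this replaces an unspecified $o(N)$ backoff by the random-coding one, removes the key, and protects every message. There is a price. The polynomial has large degree, depending on $\eta$, whereas \cite{gb} has complexity $O(N\log N)$. Also, our error probability is only polynomially small.

Most of the work is a theorem on linear source coding with side information, proved in Sec.~\ref{sec:source}. Its decoder is a form of Ar{\i}kan's successive cancellation \cite{arikan}, although his transform is not used. As in \cite{hy}, we analyze it under a distribution close to the true one. Delaying blocks relative to each other resembles the staircase construction of \cite{hu}, and Lemma~\ref{lem:split} was suggested by the tribes function \cite{bl}. The passage to the wiretap channel in Sec.~\ref{sec:wt} combines known tools: Gallager's mapping \cite{gallager}, random binning \cite{yag}, privacy amplification \cite{hill,ysp}, and a variant of Ahlswede's elimination technique \cite{ahlswede}.

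\section{Preliminaries on Random Parities}\label{sec:prelim}

Logarithms are binary, $N$ is large, and $L=\lceil\log N\rceil$. Given side information $Y$, the \emph{information} of a discrete RV $B$ is the RV $\iota(B)=-\log P(B|Y)$. A \emph{parity} of a binary vector is its inner product with a fresh uniformly random row. All rows are known to the decoder and count as side information.

The construction uses constants $K,G,z,A,s,c_*$. They are chosen in this order, each large in terms of the earlier ones. We put
\[
S=sL,\qquad g=A^2S^2,
\]
with $A$ an integer and $s$ a multiple of $20$. The symbol $C_0$ denotes constants that depend at most on the source bound $c_0$ of Sec.~\ref{sec:tree}, and $C$ denotes constants that may also depend on $K$. The parameter $\lambda$ always lies between $1$ and a fixed multiple of $L$.

A quantity is \emph{negligible} if it is at most $N^{-t}$, where $t$ can be made as large as we wish by increasing $s$ and the precision of the computations. We take $t$ so large that the polynomially many negligible terms below add up to $o(e^{-\lambda})$.

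Put $\psi(x)=x^22^{|x|/8}$. We use Bernstein's inequality in the following form \cite[Ch.~2]{vershynin}. If the $X_c$ are independent and $\sum_c\E\psi(X_c/b)\le v$, then for $x>0$
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\sum_c(X_c-\E X_c)\Big|>C_0b(\sqrt{vx}+x)\Big)\le2e^{-x}.
\end{equation}
The subexponential norm is $\|X\|_{\psi_1}=\inf\{b:\E e^{|X|/b}\le2\}$. By \eqref{eq:bern}, a sum of $k$ independent centered RVs of norm at most $b$ has norm at most $C_0b\sqrt k$.

\subsection{Cells}

A \emph{cell} is a distribution $q$ on at most $K$ bits. Declare $f$ of the bits \emph{free}, and write a point as $(v,w)$ with $w$ the free part. For a set $E$ of free bits let $\chi_E(w)=(-1)^{\sum_{i\in E}w_i}$ and $\theta_E(v)=\E_q[\chi_E(w)|v]$. Put
\[
\Phi=\sum_vq(v)^{3/4}\sum_E|\theta_E(v)|^{3/2}\in[1,2^K].
\]
The \emph{weight} $\Phi(q)$ is the least value of $\Phi$ over the choices of free bits. A uniform distribution on a subcube has weight $1$. The weight of a product of cells is the product of their weights.

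\begin{lemma}\label{lem:cell}
(a) For every cell and every choice of free bits, $\E_q\psi(-\log q(v,w)-f)\le C(\Phi-1)$.

(b) Let $q$ be a product of polynomially many cells, of polynomial weight. In polynomial time one can find a function $\tilde q$ with $\|q-\tilde q\|_1$ negligible, whose sum over any affine subspace is computable in polynomial time.
\end{lemma}
\begin{proof}
(a) The left side is at most $C$, so we may assume that $\phi=\Phi-1$ is small. Since $\sum_v(q(v)^{3/4}-q(v))\le\phi$, there is a value $v^*$ with $\sum_{v\ne v^*}q(v)^{3/4}\le C\phi$. Also $|\theta_E(v^*)|\le C\phi^{2/3}$ for $E\ne\emptyset$. At points with $v=v^*$ the argument of $\psi$ is therefore $O(\phi^{2/3})$. Every other point contributes at most $Cq(v)^{3/4}$.

(b) For the whole product, $q(v,w)=2^{-f}\sum_Eq(v)\theta_E(v)\chi_E(w)$. Give the pair $(v,E)$ the score $q(v)\theta_E(v)^2$. The $3/4$ powers of the scores add up to $\Phi(q)$.

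Keep the pairs of score at least $1/T$. There are at most $T^{3/4}\Phi(q)$ of them. They can be listed cell by cell, because a score is a product of factors at most $1$ and the same count holds for partial products. By Parseval's identity and Jensen's inequality, the $\ell_1$ error is at most the square root of the total omitted score, hence at most $(T^{-1/4}\Phi(q))^{1/2}$. A polynomial $T$ suffices. Each retained term is a character on a subcube, and it is summed over an affine subspace by Gaussian elimination.
\end{proof}

\subsection{Parity Streams}

A \emph{system of streams} consists of at most $K$ jointly distributed binary vectors $B_k$, side information, and for each $k$ a subinterval of $[1,n]$ during which stream $k$ is \emph{open}. At each integer time $\tau$, one parity of $B_k$ is emitted for every open $k$. These bits form \emph{slot} $\tau$. Let $q_\tau$ be its conditional distribution given the earlier slots, and $I(\tau)$ its conditional information.

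Let $\pi_k(\tau)$ be the posterior probability of the true $B_k$ just before slot $\tau$. Define
\[
h_k=\frac{\sqrt{\pi_k}}{\sqrt{\pi_k}+\sqrt{1-\pi_k}},\qquad
D(\tau)=\sum_{k\text{ open}}(1-h_k(\tau)),\qquad R(\tau)=I(\tau)-D(\tau).
\]
Thus $D$ is a smoothed count of the open streams whose vectors are still unknown. Note that $h_k\le\sqrt{\pi_k}$ and $1-h_k\le\sqrt{1-\pi_k}$. The system has \emph{activity} $p$ if for each $k$ either $\E h_k(n+1)\le p$ or $\E(1-h_k(1))\le p$. Every system has activity $1$.

\begin{lemma}\label{lem:stream}
A system of activity $p$ satisfies
\begin{gather}
\sum_\tau\E[\Phi(q_\tau)-1+\psi(R(\tau))]\le Cp,\label{eq:soft}\\
\Var D(\tau)\le K^2p,\qquad\sum_{\tau\in\mathbb Z}\Var(D(\tau+r)-D(\tau))\le4K^2pr\quad(r\ge1).\label{eq:count}
\end{gather}
\end{lemma}
\begin{proof}
Fix $k$, and condition on $B_k$ and the past. A parity of $B_k$ halves the odds $O=1/\pi_k-1$ in expectation, and no further observation increases them in expectation. The function $h_k=1/(1+\sqrt O)$ is convex and decreasing in $O$. Hence $h_k$ is a submartingale, with drift at least $h_k(1-h_k)/4$ while the stream is open. This gives
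\begin{equation}\label{eq:drift}
\sum_{\tau:\,k\text{ open}}\E h_k(\tau)(1-h_k(\tau))\le4p.
\end{equation}
It also gives $\Var h_k\le p$ and $\E(h_k(\tau+r)-h_k(\tau))^2\le\E h_k(\tau+r)^2-\E h_k(\tau)^2$. The last bound sums to at most $2pr$. There are at most $2r$ values of $\tau$ for which the stream is open at exactly one of the times $\tau,\tau+r$. This proves \eqref{eq:count}.

Now condition only on the past of slot $\tau$. Let $\varrho$ be the conditional mean of $\sum_{k\text{ open}}\min(\pi_k,1-\pi_k)^{1/2}$. By \eqref{eq:drift}, $\sum_\tau\E\varrho\le Cp$. Call $k$ \emph{settled} if some value of $B_k$ has probability $1-p_k>1/2$. In that case $\sqrt{p_k}\le2\varrho$. Declare free the bits of the $f$ unsettled open streams.

Let $\theta_E=\E_{q_\tau}\chi_E$ for a nonempty set $E$ of free bits, and take $k\in E$. The mean of $\theta_E^2$ over the new rows is at most $\sum_bP(B_k=b)^2$. Therefore
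\[
\E|\theta_E|^{3/2}\le\sum_bP(B_k=b)^{3/2}\le\varrho.
\]
The settled bits take a fixed value $v^*$ except with probability at most $p'=\sum p_k$, so $|\theta_E(v^*)-\theta_E|\le2p'$. Hence $\Phi-1\le C(p'^{3/4}+\sum_{E\ne\emptyset}|\theta_E|^{3/2})$, which has mean at most $C\varrho$. Finally $|D-f|\le K$ and $\E(D-f)^2\le C\varrho$. Together with Lemma~\ref{lem:cell}(a), this proves \eqref{eq:soft}.
\end{proof}

\begin{lemma}\label{lem:single}
Consider a single stream for a vector $B$ with information $\iota$, and let $\pi^{(t)}$ be the posterior of the true $B$ after $t$ parities. There is an RV $\Gamma\ge1$ with $\Pr(\Gamma>x)\le1/x$ such that
\begin{equation}\label{eq:odds}
\pi^{(t)}\le\Gamma2^{t-\iota},\qquad\E[1/\pi^{(t)}-1\mid B,Y]\le2^{\iota-t}.
\end{equation}
The information of the first $t$ parities differs from $\min(t,\iota)$ by an RV of $\psi_1$ norm at most $C_0$. Moreover,
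\begin{equation}\label{eq:single}
\sum_t\E\big[\Phi(q_t)-1+\psi(I(t)-\one[t\le\iota])\big]\le C.
\end{equation}
\end{lemma}
\begin{proof}
The information of the first $t$ parities is $J_t=\iota+\log\pi^{(t)}$. The sequence $2^{J_t-t}$ is a nonnegative supermartingale starting at $1$. Take $\Gamma$ to be its supremum. The second bound in \eqref{eq:odds} holds because each wrong value survives with probability $2^{-t}$.

Thus $J_t\le\min(t,\iota)+\log\Gamma$ and $\E2^{\min(t,\iota)-J_t}\le2$, which proves the second claim. Summing geometric series in \eqref{eq:odds} gives $\sum_t\E|D(t)-\one[t\le\iota]|\le C_0$. So \eqref{eq:single} follows from \eqref{eq:soft}.
\end{proof}

\begin{lemma}\label{lem:job}
Let $q$ be a product of at most $N$ cells with $\ln\Phi(q)\le A^3S$, and let $H$ be an integer within $1$ of its entropy. Draw $u$ from $q$, together with polynomially many parities. Except with negligible probability the following hold.
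\begin{enumerate}
\item[(i)] $|-\log q(u)-H|\le S/20$.
\item[(ii)] For $t\le H-S/10$, the conditional probability of parity $t$ is $1/2$ up to a negligible error.
\item[(iii)] A polynomial-time algorithm, given $q$ and the earlier parities, outputs a distribution for the next parity that has negligible relative error at the observed value.
\item[(iv)] A polynomial-time algorithm recovers $u$ from $q$ and the first $H+S/10$ parities.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cell, $\Phi-1\le C\ln\Phi$. So Lemma~\ref{lem:cell}(a) lets us apply \eqref{eq:bern} with $v=CA^3S$, and (i) follows for large $s$. By (i) and the leftover hash lemma \cite{hill}, the first $H-S/10$ parities are at negligible expected distance from uniform. Markov's inequality, applied to each prefix, gives (ii).

Take $\tilde q$ from Lemma~\ref{lem:cell}(b). By Markov's inequality, its $\ell_1$ error on the affine subspace cut out by an observed prefix is a negligible fraction of the probability of that subspace, except with negligible probability. So the conditional distribution of any linear form in $u$ can be computed, and rounded to $O(L)$ digits, with negligible additive error. The observed value has conditional probability below the square root of this error only with negligible probability. This gives (iii). By (i) and \eqref{eq:odds}, the posterior of $u$ after $H+S/10$ parities is negligibly far from $1$. Computing the distribution of each coordinate gives (iv).
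\end{proof}

\subsection{A Maximal Inequality}

We need the following version of Dudley's entropy bound.

\begin{lemma}\label{lem:max}
Let $\Lambda=\sum_cX_c$ be a sum of at most $N$ independent centered random functions on a set of at most $N$ points. Suppose that $\|X_c(\tau)\|_4\le N$, and that $|X_c(\tau)|\le b$ except with negligible probability, where $b\ge1$. Suppose also that $\|\Lambda(\tau)\|_2\le\rho\le N^2$, and that for each $i\ge1$ the set $\{\Lambda(\tau)\}$ has a $2^{-i}\rho$-net in $L^2$ of size at most $2^{id}$, where $d\ge1$. Then, except with probability $e^{-\lambda}$,
\[
\max_\tau|\Lambda(\tau)|\le C_0(\rho\sqrt{d+\lambda}+bL^3).
\]
\end{lemma}
\begin{proof}
Truncate the $X_c$ at $b$ and recenter. By the fourth-moment bound this changes $\Lambda$ negligibly, both in $L^2$ and outside a negligible event. Join each point to $0$ through its nearest points in the nets, stopping when $2^{-i}\rho\le1$. This takes $O(L)$ steps. At step $i$ there are at most $\min(2^{2id},N^2)$ links, each of standard deviation $O(2^{-i}\rho+1)$. The last step has at most $N$ links of standard deviation $O(1)$. Apply \eqref{eq:bern} to each link, with $x$ equal to $\lambda+i+2$ plus the natural logarithm of the number of links. Then $x=O(L)$, and summation over the steps gives the claim.
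\end{proof}

\section{A Closer Look at the Loss in Successive Decoding}

This section explains the plan and is not used in the proofs.

A successive decoder works in stages. Each stage receives a fixed number of parities and succeeds when this number exceeds the information of the stage. So every stage needs its own margin, and the total margin is proportional to the sum of the standard deviations of the stages. A random code pays only for the standard deviation of the sum.

In a polar code, each level splits a stage into imperfectly correlated stages and multiplies the total margin by a constant larger than one. The large kernels of \cite{gry,wd} reduce the number of levels, which leaves a factor $N^\alpha$. The chaining in \cite{sv,gb,cb} multiplies the length once more, by the number of blocks.

The two margins agree if all stages fluctuate in proportion to one common RV. Lemma~\ref{lem:split} produces a constant number of stages with nearly this property, in blocks small enough for exhaustive search. Lemma~\ref{lem:merge} then merges blocks without destroying it. There the parities of many stages are read concurrently, so that the information read at a given time is essentially the number of unfinished stages. This count follows the old fluctuations, with errors that decrease geometrically from level to level. At any time only one stage of a block is partly known, which keeps the computation polynomial.

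\section{Source Coding with Side Information}\label{sec:source}

\subsection{Chains and Their Merging}

\begin{definition}
A \emph{chain} of length $n$ for a binary vector $U$ with side information $Y$ consists of a random linear map $U\mapsto(u_0,u_1,\dots,u_n)$, integers $\mu_1,\dots,\mu_n$, and an algorithm called the \emph{predictor}. The map is independent of the source and is appended to $Y$. The vectors $u_1,\dots,u_n$ are called \emph{jobs}. The predictor reads $Y,u_0,u_1,\dots$ in order. Before reading a job $u_j$ it outputs a product of cells $q_j$, and at the end it guesses $U$.

We require two families of RVs on an extension of the probability space. The first is $\tilde u_0,\dots,\tilde u_n$. Given $Y$, the vector $\tilde u_0$ is uniform, and each $\tilde u_j$ has the distribution that the predictor outputs after reading the earlier ones. The second consists of centered real RVs $\xi_j$, with $\xi_j=0$ for $j\notin[1,n]$. Outside an event whose probability is called the \emph{defect}, the following must hold.
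\begin{enumerate}
\item[(C1)] $\tilde u_j=u_j$ for all $j$, and the guess is correct.
\item[(C2)] $\ln\Phi(q_j)\le A^3S$ and $\iota_j\le\mu_j+\xi_j\le\iota_j+1$, where $\iota_j=-\log q_j(u_j)$.
\item[(C3)] $|\xi_i-\xi_j|\le\frac14S|i-j|^{2/3}$ for all integers $i,j$.
\end{enumerate}
The chain has \emph{amplitude} $M\ge1$ and \emph{modulus} $\omega$ if $\|\xi_j\|_{\psi_1}\le MS$ and $\|\xi_{j+r}-\xi_j\|_2\le\omega(r)S$ for all $j,r$.
\end{definition}

We merge at most $g$ independent chains of length $n$ into one chain of length $(n+2)S$.

\emph{Encoding:} In each chain, attach a stream of parities to every job $u_j$, and place parity $t\ge1$ at time $jS-\mu_j+t$. Parities at times $\tau\le0$ are appended to $u_0$. Those after time $(n+1)S$ are not generated. The others form slots $1,\dots,(n+1)S$. Delay chain $c$ by $s_c=c\bmod S$. The new job $\tau$ is the concatenation over $c$ of slot $\tau-s_c$ of chain $c$. The new $u_0$ is the concatenation of the enlarged vectors $u_0$.

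\emph{Prediction:} The chains are treated separately. Put $t_0=0$. Once the jobs before $j$ have been recovered, the old predictor supplies $q_j$ and hence the integer $H_j$ of Lemma~\ref{lem:job}. Put
\[
t_j=jS-\mu_j+H_j+S/10.
\]
Job $j$ is \emph{current} at the times $t_{j-1}<\tau\le t_j$. Parities of earlier jobs are predicted as constants, those of later jobs as uniform bits, and that of the current job by Lemma~\ref{lem:job}(iii). After time $t_j$, recover $u_j$ and pass it to the old predictor. If any step fails or exceeds its time bound, predict uniform bits from then on.

\begin{lemma}\label{lem:merge}
Suppose that the input chains have length $n\le\sqrt N$, jobs of at most $N$ bits, negligible defect $\zeta$, amplitude $M\le\sqrt N$ and modulus $\omega$. Then the result is a chain. Its defect is at most $2g\zeta$ plus a negligible term that does not depend on $\zeta$. For a constant $C_1\ge2$ depending only on $K$, it has amplitude $C_1AM$ and a modulus satisfying
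\begin{equation}\label{eq:mod}
\omega'(r)\le C_1A\sqrt{r/S}\quad(1\le r\le S),\qquad
\omega'(rS)\le C_1AM(\omega(r)+S^{-1/2})^{1/4}\quad(r\ge1).
\end{equation}
Its fluctuations are
\begin{equation}\label{eq:decomp}
\xi'_\tau=\sum_c\big(S^{-1}\xi^{(c)}_{\lfloor\tau/S\rfloor}+\nu_c(\tau)\big),
\end{equation}
where the $\nu_c$ are independent and centered, $\|\nu_c(\tau)\|_2\le CM^{2/3}$, $\|\nu_c(\tau)\|_4\le CM$, and $|\nu_c(\tau)|\le M^{2/3}L^2$ except with negligible probability.
\end{lemma}
\begin{proof}
We first treat one input chain, applying the new rows to $\tilde u$. Let $\cG$ be the event that (C1)--(C3) hold and that the conclusions of Lemma~\ref{lem:job} hold for every job. Its complement has probability at most $\zeta$ plus a negligible term.

\emph{Order of the jobs.} Put $T_j=jS+\xi_j$. On $\cG$ we have $\frac34S\le T_j-T_{j-1}\le\frac54S$, and $0<t_j-T_j<S/5$ for $1\le j\le n$. Hence the gaps $t_j-t_{j-1}$ lie in $[S/2,2S]$, and $t_n\le(n+1)S$. A parity of job $j$ emitted by time $t_{j-1}$ has index at most $\mu_j+\xi_j-S/2\le H_j-S/10$. So Lemma~\ref{lem:job}(ii) applies to every parity that is treated as uniform, including those appended to $u_0$.

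Fix $Y$ and the rows. On $\cG$ the predictor recovers $\tilde u$. The probability that it assigns to $\tilde u_0$ and all the parities is at least the probability of $\tilde u$, up to a negligible relative error. The values of $\tilde u$ with these two properties have distinct images. Therefore the expected distance between the distribution of the image and the predictor's distribution is at most $\Pr(\cG^c)$ plus a negligible term. A maximal coupling, made independently for each input chain, gives the new $\tilde u$ and (C1).

\emph{Information of a slot.} Define
\[
F(\tau)=\sum_{j\in\mathbb Z}\big(\one[\tau\le T_j]-\one[\tau\le jS]\big).
\]
On $\cG$, the number of jobs with $jS-\mu_j<\tau\le T_j$ is $F(\tau)$ plus a deterministic function. The predictor's information for slot $\tau$ is this number plus a correction $R(\tau)$ that comes only from the current job. Let $\Phi_\tau$ be the weight of the prediction. Off $\cG$, reset $F=R=0$ and $\Phi_\tau=1$. Then $F$ and $R$ vanish outside $[1,(n+1)S]$.

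For any window of $S$ consecutive times,
\begin{equation}\label{eq:window}
\sum_{\tau\in\text{window}}\E[\Phi_\tau-1+\psi(R(\tau))]\le C.
\end{equation}
Indeed, a job can be current in the window only if $t_j$ is within $2S$ of it. On $\cG$ there are at most $11$ such jobs. The time $t_j$ is determined before $\tilde u_j$ and its rows are drawn. So we may apply \eqref{eq:single} conditionally to the first $11$ jobs with this property. Replacing exact probabilities by computed ones, and $\iota_j$ by $\mu_j+\xi_j$, changes only the constant.

Let $J(\tau)$ be the first index with $T_J\ge\tau$. On $\cG$,
\[
F(\tau)=\lceil\tau/S\rceil-J(\tau)=\xi_{J(\tau)}/S+O(1).
\]
If $|j-\tau/S|\le2$, this and (C3) give $|J(\tau)-j|\le C(1+|\xi_j|/S)$. Also $J(\tau+r)-J(\tau)\le1+2r/S$. Using (C3) again, we obtain on $\cG$
\begin{equation}\label{eq:F}
|F(\tau)-\xi_j/S|\le C(1+|\xi_j|/S)^{2/3},\qquad|F(\tau+r)-F(\tau)|\le C(1+r/S)^{2/3}.
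\end{equation}

\emph{The merged chain.} Let $\xi'_\tau$ be the centered version of $\sum_c(F_c+R_c)(\tau-s_c)$. When all the events $\cG$ occur and the couplings succeed, the information of the new job is $\xi'_\tau$ plus a constant. Let $\mu'_\tau$ be the ceiling of that constant. The amplitude bound and \eqref{eq:decomp} follow from \eqref{eq:window} and \eqref{eq:F}.

Each delay is used at most $A^2S$ times. By independence and \eqref{eq:window}, the product over $c$ of the weights has mean at most $e^{CA^2S}$. Markov's inequality gives (C2) for large $A$.

Let $r\le S$. The function $F$ jumps only at multiples of $S$ and at the points $T_j$. So $F(\tau+r)-F(\tau)$ is bounded, and it is nonzero for at most $Cr$ times $\tau$ in a window. Thus \eqref{eq:bern} applies to $\xi'_{\tau+r}-\xi'_\tau$ with $b=C$ and $v=CA^2Sr$. This gives the first bound in \eqref{eq:mod}, and it gives (C3) for these $r$ when $s$ is large. For $r>S$, apply \eqref{eq:bern} with $b=C(r/S)^{2/3}$ and $v=Cg$. The increment is $O((r/S)^{2/3}AS\sqrt L)=o(Sr^{2/3})$ except with negligible probability. This completes (C3).

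\emph{Shifts by multiples of $S$.} On $\cG$,
\[
F(\tau+rS)-F(\tau)=\sum_j\big(\one[\tau\le jS+\xi_{j+r}]-\one[\tau\le jS+\xi_j]\big).
\]
Term $j$ is nonzero for at most $|\xi_{j+r}-\xi_j|+1$ times $\tau$. These times meet a given window only if $|\xi_j|$ or $|\xi_{j+r}|$ is at least the distance from $jS$ to the window. By the Cauchy--Schwarz inequality and the amplitude bound, the expected sum of absolute values over the window is at most $CM(S\omega(r)+1)$.

Let $X$ be the increment of $F+R$ from $\tau$ to $\tau+rS$, with $\tau$ uniform in the window. Then $\E|X|\le CM(\omega(r)+S^{-1/2})$ and $\E|X|^3\le CM^3$. Since $(\E X^2)^2\le\E|X|\,\E|X|^3$, the second bound in \eqref{eq:mod} follows.
\end{proof}

\subsection{From Streams to Codes}

Take $m\le N$ independent copies of a system of streams on $[1,n]$ with activity $p$, where $1/p$ is an integer. Assume that the slot distributions are computable in polynomial time, and that $n$, $1/p$ and $N/m$ are bounded by fixed powers of $L$. Let $\Delta$ be an integer with $\Delta\le n\le c_1\Delta$ for a constant $c_1$, and delay copy $c$ by $c\bmod\Delta$.

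Let $\Lambda(\tau)$, $\bar D(\tau)$ and $\bar R(\tau)$ be the centered sums of $I$, $D$ and $R$ over the delayed copies. Then $\Lambda=\bar D+\bar R$, and Lemma~\ref{lem:stream} gives
\begin{equation}\label{eq:var}
\|\bar D(\tau)\|_2^2\le K^2mp,\qquad
\|\bar D(\tau)-\bar D(\tau')\|_2^2\le8K^2mp\frac{|\tau-\tau'|}\Delta,\qquad
\|\bar R(\tau)\|_2^2\le\frac{Cmp}\Delta.
\end{equation}

\begin{proposition}\label{prop:code}
Suppose that $\Delta/S$ exceeds a constant depending on $K,A,c_1$. Let $H_*$ be the conditional entropy of all the emitted bits, and let $b_1,\dots,b_{n+\Delta}$ be nonnegative and polynomially bounded. There is a random linear map of the emitted bits with at most
\[
H_*+\sum_\tau b_\tau+\Delta\sqrt{mp\lambda}
\]
outputs, and a polynomial-time decoder for these bits, such that
$\Pr(\text{error, and }\Lambda(\tau)\le b_\tau\text{ for all }\tau)\le e^{-\lambda}$.
\end{proposition}
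\begin{proof}
\emph{The hierarchy.} Split the copies into $m_0$ groups of $\Delta S/p$ consecutive copies, the last possibly smaller. The delayed slots of a group form a chain of length $n_0=n+\Delta$. Here $u_0$ is empty, the predictions are exact, and $\xi_\tau$ is the centered information of job $\tau$.

Each delay is used at most $S/p$ times in a group. By Lemma~\ref{lem:stream}, the weight of a job has mean at most $e^{CS}$. Moreover, \eqref{eq:bern} applies with $b=C$ to $\xi_{\tau+r}-\xi_\tau$, with $v=CSr$, and to $\xi_\tau$, with $v=C\Delta S$. So the defect is negligible, the amplitude is $M_0=C\sqrt{n/S}$, and the modulus is $C\sqrt{r/S}$.

Merge the chains $g$ at a time until one chain is left, say at level $k_*$. Level $k$ has $m_k=\lceil m_0/g^k\rceil$ chains, of length $n_k\le(n_0+4)S^k$ and amplitude $M_k=(C_1A)^kM_0$. We have $(AS)^{k_*-1}\le\sqrt{m_0}$ and $k_*=\Theta(L/\log L)$. In particular $2^{k_*}$ exceeds every power of $L$, and
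\begin{equation}\label{eq:top}
n_{k_*}S=o(\sqrt{m_0}).
\end{equation}
A job of level $k+1$ has at most $gn_k$ bits, and $M_k=N^{o(1)}$. The defect grows in total by a factor at most $N^2$. So Lemma~\ref{lem:merge} applies at every level. By (C2) and (C3), the $\mu_j$ and hence the streams have polynomial size. Every predictor is run only once, in the forward direction. The total time is therefore a sum over polynomially many jobs, and is polynomial.

\emph{The accumulated fluctuation.} Let $\Lambda_k$ be the sum of the functions $\xi$ over level $k$, so that $\Lambda_0=\Lambda$. By \eqref{eq:decomp},
\[
\Omega_k(\tau)=\Lambda_{k+1}(\tau)-S^{-1}\Lambda_k(\lfloor\tau/S\rfloor)
\]
is a sum of $m_k$ independent functions $\nu_c$. Induction in \eqref{eq:mod} gives
\[
\omega_k(rS^i)\le M_k^2(r/S)^{4^{-i}/2}\qquad(0\le i\le k,\ 1\le r\le S).
\]
Also $S\sqrt{m_{k+1}}\le M_{k+1}\sqrt{m_k}$. This is clear when $m_k\ge g$, and at the last level it holds because $M_{k_*}\ge S$.

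Write times in base $S$. Suppose that the lowest $k+2$ digits of $\tau$ and $\tau'$ differ by at most $xS$ each, where $x\le1$, and that the other digits agree. Changing one digit at a time gives
\[
\|\Omega_k(\tau)-\Omega_k(\tau')\|_2\le2(k+2)M_{k+1}^3\sqrt{m_k}\;x^{4^{-k-2}}.
\]
The times fall into at most $CM_0^2(2/x)^{k+2}$ classes of this kind. Let $C'$ denote constants depending on $K,A,c_1$. Then Lemma~\ref{lem:max} applies to $\Omega_k$ with
\[
\rho=CM_k^{2/3}\sqrt{m_k},\qquad d=C'5^k\log M_0,\qquad b=M_k^{2/3}L^2.
\]
We use it with $\lambda+k+2$ in place of $\lambda$.

Take $A\ge125C_1^2$, so that $M_k^{2/3}\le(A/5)^kM_0^{2/3}$. Since $\sqrt{m_k}\le2\sqrt{m_0}(AS)^{-k}$ for $k<k_*$, except with probability $e^{-\lambda}/2$ we have
\[
\sum_{k<k_*}S^{k+1}\max_\tau|\Omega_k(\tau)|\le e_*:=C'S\sqrt{m_0\lambda}\,M_0^{2/3}\sqrt{\log M_0}.
\]
The terms $bL^3$ contribute only $o(\sqrt{m_0})$ here, because of the factor $5^{-k_*}$. Substituting $m_0\le2mp/(\Delta S)$ gives
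\begin{equation}\label{eq:estar}
e_*\le C'(S/\Delta)^{1/7}\sqrt{mp\lambda}.
\end{equation}
On this event the last chain satisfies $|S^{k_*}\xi_\tau-\Lambda(j)|\le e_*$ for all $\tau$, where $j=\lfloor\tau/S^{k_*}\rfloor$.

\emph{The code.} Put $b_j=0$ outside $[1,n_0]$. Output $u_0$ of the last chain, together with
\[
r_\tau=\big\lceil\mu_\tau+S^{-k_*}(b_j+e_*)\big\rceil+S
\]
parities of its job $\tau$. If $\Lambda\le b$ and none of the exceptional events occurs, then $r_\tau\ge\iota_\tau+S$. Lemma~\ref{lem:job} then decodes the jobs in order, and the predictor returns the emitted bits.

It remains to count the outputs. If $\Pr(\Lambda\le b)\le e^{-\lambda}$, the empty map will do, so assume otherwise. The predictor's distribution is negligibly far from the true one. Hence, except with negligible probability, it gives the observed vector at least half of its true probability. This implies
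\[
|u_0|+\sum_\tau\iota_\tau\le H_*+\sum_j\Lambda(j)+1,
\]
where $|u_0|$ is the number of bits in $u_0$. Choose an outcome for which this holds together with all the events above. There
\[
\sum_\tau(r_\tau-\iota_\tau)\le\sum_j(b_j-\Lambda(j))+2e_*(n_0+5)+n_{k_*}(S+2).
\]
Add the two inequalities, and use \eqref{eq:top} and \eqref{eq:estar}.
\end{proof}

\subsection{Short Vectors with Large Fluctuations}\label{sec:tree}

Fix a constant $c_0$. From now on $(U,Y)$ is a source with $U\in\F_2^r$, $r\le2L$, and with $Y$ in a fixed finite alphabet. Its probabilities are rational with $O(L)$ digits, and
\begin{equation}\label{eq:source}
|\iota(U)-H(U|Y)|\le c_0\quad\text{almost surely}.
\end{equation}
The source may depend on $N$. Proposition~\ref{prop:code} requires fluctuations much larger than $S$, while exhaustive search can handle only $O(L)$ bits. The following tree meets both requirements.

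Let $\sigma=2^{d_0}\in[c_*S,2c_*S)$ and $w=z\sigma$, where $z$ is a power of $2$. Place $\sigma^2$ source symbols at the leaves of a $4$-ary tree of height $d_0$. The \emph{core} of a leaf is its symbol. The input of a node of height $i\ge1$ is the concatenation of the cores of its children. Let $\iota$ be the information of this input given $Y$ and the heads (defined next) below the node, and let $\mu=\lfloor\E\iota\rfloor$.

The node takes $10w$ parities of its input. The first $\max(0,\mu-w)$ form its \emph{head}. The following ones, up to number $\mu+w$, form its \emph{core}. The rest form its \emph{tail}. Cores have at most $2w$ bits and inputs at most $8w$ bits. So all posterior tables can be computed from the leaves upward in polynomial time. Also, the map at every node is injective except with negligible probability.

Call an RV $X$ \emph{$x$-bounded} if, for an independent copy $X'$, the moments of $X-X'$ of orders $2,4,6,8$ are at most those of $\mathcal N(0,x^2)$. This property is preserved by $1$-Lipschitz maps. A sum of $b$ independent $x$-bounded RVs is $x\sqrt b$-bounded, as one sees by expanding the moments. Adding an RV of $\psi_1$ norm $O(1)$ increases $x$ by $O(1)$.

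By Lemma~\ref{lem:single}, the information of a core given its head is a $1$-Lipschitz function of $\iota$, plus such an RV. By induction, the informations of inputs and cores at height $i$ are $C_02^i$-bounded. Hence $\Pr(|\iota-\mu|>w/2)\le C_0(2^i/w)^8$. By \eqref{eq:odds}, for large $z$ the head is a single stream of activity
\begin{equation}\label{eq:activity}
p_i=(2^i/w)^4.
\end{equation}
The same holds for the tail, when the head and the core are included in its side information.

\subsection{Splitting the Information into Equal Parts}

Let $K$ be a power of $16$ and $G$ a power of $4$. Take the root cores of $G$ independent trees, with all heads as side information. Let $\Xi$ be their centered total information, so that $\|\Xi\|_8\le C_0\sigma\sqrt G$. Put
\[
\Delta=\sigma\sqrt G\,K^{-5/4}.
\]

\begin{lemma}\label{lem:split}
For every $\gamma>0$ there is a $G$ such that the following holds for large $N$. There are random linear functions $B_1,\dots,B_K$ of the cores, each of $O(\sigma)$ bits, such that $B_K$ consists of all the cores and $B_{k-1}$ is a function of $B_k$. With $B_0$ empty, the informations $\iota_k=\iota(B_k)-\iota(B_{k-1})$ satisfy
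\[
\iota_k=\lfloor\E\iota_k\rfloor+\Xi/K+\Delta e_k,\qquad\|e_k\|_2\le\gamma,\quad\|e_k\|_8\le C.
\]
\end{lemma}
\begin{proof}
Let $x_0$ be large and $q_0=Q(x_0)$. For a standard Gaussian $X$, the covariance of $\min(X,x_0)$ with $X$ is $1-q_0$. Its variance $v_0\le1$ satisfies
\begin{equation}\label{eq:gauss}
0\le v_0-(1-q_0)^2\le\E(X-x_0)_+^2\le2q_0/x_0^2,
\end{equation}
because $Q(x_0+y)\le q_0e^{-x_0y}$. Let $\ell_k$ be the least $\ell\ge0$ with $(1-q_0)^\ell\le k/K$. Then $\ell_K=0$ and $\ell_1\le1+(\ln K)/q_0$.

Place $G=b^{\ell_1}$ cores at the leaves of a $b$-ary tree, with $b$ a power of $4$. Each inner node outputs parities of the concatenated outputs of its children. Their number is the mean information of this input plus $x_0$ standard deviations, rounded up. Let $B_k$ consist of all outputs at height $\ell_k$.

At a node of height $\ell$, consider the centered information of its output and the centered information of the cores below it. Divide both by $\sigma b^{\ell/2}$, and call the results $\alpha_\ell$ and $\alpha'_\ell$. As in Sec.~\ref{sec:tree}, both are $C_0$-bounded. The variance $v=\E(\alpha'_\ell)^2$ does not depend on $\ell$.

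By Lemma~\ref{lem:single}, up to $o(1)$ in $L^2$, the RV $\alpha_\ell$ is a normalized sum of $b$ copies of $\alpha_{\ell-1}$, truncated from above at $x_0$ standard deviations and centered. The eighth moments are bounded. So the bivariate central limit theorem applies uniformly, with convergence of second moments, and gives
\[
\E\alpha_\ell^2=v_0\E\alpha_{\ell-1}^2+o(1),\qquad
\E\alpha_\ell\alpha'_\ell=(1-q_0)\E\alpha_{\ell-1}\alpha'_{\ell-1}+o(1)
\]
as $b,N\to\infty$. By \eqref{eq:gauss}, for $\ell\le\ell_1$,
\[
\E\big(\alpha_\ell-(1-q_0)^\ell\alpha'_\ell\big)^2=v\big(v_0^\ell-(1-q_0)^{2\ell}\big)+o(1)\le\frac{C_0\ln K}{x_0^2}+o(1).
\]
Nodes of the same height are independent, and $|(1-q_0)^{\ell_k}-k/K|\le q_0$. So the $L^2$ distance between the centered $\iota(B_k)$ and $k\Xi/K$ is an arbitrarily small multiple of $\sigma\sqrt G$, once $x_0$ and then $b$ are large. Taking differences bounds $\|e_k\|_2$. The bound on $\|e_k\|_8$ holds because every $\iota(B_k)$ is $C_0\sigma\sqrt G$-bounded.
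\end{proof}

Form a system of streams on $B_1,\dots,B_K$ as follows. Put $\mu_k=\lfloor\E\iota_k\rfloor$, and let $n_1$ be $w$ plus the total number of bits in the $B_k$. Parity $t$ of $B_k$ is emitted at time $k\Delta-\mu_k+t$, for $1\le t\le n_1$. We allow negative times. All these times, and $[0,K\Delta]$, lie in an interval of length at most $c_1\Delta$, where $c_1$ does not depend on $c_*$. The slot distributions are computed by enumerating $B_K$. The emitted bits determine $B_K$ except with negligible probability.

Take $m=N/(\sigma^2G)$ copies of this system, delayed as in Proposition~\ref{prop:code}. Let $\Xi_*$ be the sum of their RVs $\Xi$.

\begin{lemma}\label{lem:flat}
If $\gamma$ is small in terms of $K$, there are numbers $a_\tau\ge0$ with $\sum_\tau a_\tau\le C_0K^{-1/4}\sqrt{N\lambda\log K}$ such that, except with probability $3e^{-\lambda}$,
\[
\Lambda(\tau)\le\one[0<\tau\le K\Delta]\,\frac{\Xi_*}{K\Delta}+a_\tau\quad\text{for all }\tau.
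\]
\end{lemma}
\begin{proof}
Consider one copy. Put $x=\Xi/(K\Delta)$, $\bar e=\max_k|e_k|$, and
\[
T_k=k\Delta-\mu_k+\iota_k=\Delta(k+x+e_k).
\]
Then $\|x\|_8\le C_0K^{1/4}$. Fix $\tau$, put $\ell=\sqrt\Delta$, and let $t_j$ be the number of parities of $B_j$ emitted before $\tau$. The following two statements hold outside an event of probability $o(1)$, uniformly in $\tau$.

\emph{If $T_j\le\tau-\ell$ for all $j\le k$, then $h_k(\tau)=1-o(1)$.} We may assume that $\iota_j\le n_1-\ell$, so that $t_j\ge\iota_j+\ell-1$ for $j\le k$. Sort the wrong values of $B_k$ by the first $j$ at which $B_j$ is wrong. Given $B_k$, the expected odds after streams $1,\dots,k$ are at most
\[
\sum_{j\le k}2^{\sum_{i=j}^k(\iota_i-t_i)}=o(1).
\]
The other streams do not increase this expectation.

\emph{If stream $k$ is open and $T_j\ge\tau+\ell$ for all $j\ge k$, then $h_k(\tau)=o(1)$.} Here $t_k\le\iota_k-\ell$, and $t_j\le\iota_j$ for $j>k$. Revealing $B_{k-1}$ can only increase $\pi_k$. Therefore
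\[
\pi_k\le2^{-\iota_k}\,\frac{P(\text{parities of streams }j>k\mid B_k)}{P(\text{parities of streams }j\ge k\mid B_{k-1})}.
\]
Given $B_K$, the numerator has mean at most
\[
\sum_{j\ge k}2^{-(\iota_{k+1}+\dots+\iota_j)-(t_{j+1}+\dots+t_K)}\le K2^{-(t_{k+1}+\dots+t_K)}.
\]
The denominator is at least $2^{-(t_k+\dots+t_K)-\ell/3}$ except with probability $2^{-\ell/3}$. By Markov's inequality, $\pi_k\le K2^{-\ell/3}$ except with probability $o(1)$.

Averaged over the delays, the probability that some $T_k$ is within $\ell$ of the time considered is $o(1)$. If $\bar e\le1/4$, the $T_k$ are increasing. Suppose that $\bar e\le1/4$, or that $\tau$ lies outside $[\min T_k,\max T_k]$. Then the two statements show that $D(\tau)$ equals a deterministic function plus
\[
\sum_k\big(\one[\tau\le T_k]-\one[\tau\le k\Delta]\big),
\]
up to a bounded error whose mean square, averaged over the delays, is $o(1)$.

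Put $y=\tau/\Delta$. For a delayed copy, subtract from $D$ the deterministic function and $x\one[0<y\le K]$. Apart from the error just mentioned, the residual is at most
\begin{equation}\label{eq:env}
3\cdot\one[0<y\le K]+(2|x|+3)\one[\operatorname{dist}(y,\{0,K\})\le|x|+3]
+(2K+|x|)\one[\bar e>\tfrac14,\ |y|\le K+|x|+\bar e+1]
\end{equation}
in absolute value. Let $\cT_0$ be the set of times with $\operatorname{dist}(y,\{0,K\})\le\sqrt K$. For $i\ge1$, let $\cT_i$ consist of the times with $|y|\le2^iK$ that are in no earlier set.

By the eighth-moment bound on $x$, the first two terms of \eqref{eq:env} have $L^2$ norm at most $C_0K^{1/4}$ on $\cT_0$, and at most $C_04^{-i}$ on $\cT_i$. By H\"older's inequality, the third has norm at most $C\min(\gamma^2,2^{-8i})^{3/8}\le4^{-i}$ on $\cT_i$, $i\ge0$, when $\gamma$ is small.

Apply Lemma~\ref{lem:max} on $\cT_i$ to the centered sum of the residuals, with $\lambda+i$ in place of $\lambda$. By \eqref{eq:var} we may take $d=C_0(i+\log K)$. We have $|\cT_0|\le5\sqrt K\Delta$ and $|\cT_i|\le2^{i+2}K\Delta$. So the resulting bounds, summed over all times, are at most
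\[
C_0K\Delta\sqrt{m\lambda\log K}=C_0K^{-1/4}\sqrt{N\lambda\log K}.
\]
Finally, \eqref{eq:var} and Lemma~\ref{lem:max} with $d=O(\log\Delta)$ give $\max|\bar R|=o(\sqrt{m\lambda})$. This adds $o(\sqrt{N\lambda})$ to the sum.
\end{proof}

\subsection{The Source Code}

\begin{theorem}\label{thm:source}
Fix $c_0,a,\eta>0$. Let $N$ be large, and let $(U,Y)$ be a source as in Sec.~\ref{sec:tree}. For every $h\ge NH(U|Y)$ and $1\le\lambda\le aL$ there are a binary matrix $\mathbf H$ with at most $h+\eta\sqrt{N\lambda}$ rows and a decoder $\hat U^N(\mathbf HU^N,Y^N)$ such that
\[
\Pr\big(\hat U^N\ne U^N,\ \iota(U^N)\le h\big)\le e^{-\lambda}.
\]
The decoder has polynomial description length and running time.
\end{theorem}
\begin{proof}
We may assume that $h\le rN$. It suffices to obtain an absolute constant times $e^{-\lambda}$, since we can then increase $\lambda$ by a constant and decrease $\eta$. We may also assume that $\sigma^2G$ divides $N$, by sending $O(L^2)$ symbols uncoded.

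Arrange the symbols in the trees of Sec.~\ref{sec:tree}. The decoder recovers the heads at heights $1,\dots,d_0$, then the root cores, and then the tails at heights $d_0,\dots,1$. After each layer of tails, Gaussian elimination gives the cores one level lower. We code each layer separately, and bound its error probability assuming that the earlier layers are correct.

Suppose that all node maps are injective. Then the side information assigned to a head, root core or tail in Sec.~\ref{sec:tree} is available when it is needed. Given this side information for all nodes of the layer, the other decoded bits are determined. By the chain rule, the informations of the layers add up to $\iota(U^N)$. Since injectivity fails with negligible probability, their means add up to $NH(U|Y)$ within $1$.

\emph{Heads and tails.} At height $i$ use $m=N/4^i$, $n=10w$, $\Delta=w$, the activity $p_i$ from \eqref{eq:activity}, and $\lambda_i=\lambda+d_0-i$. By \eqref{eq:var} and Lemma~\ref{lem:max}, $\max|\Lambda|\le C\sqrt{mp_i\lambda_i}$ except with probability $e^{-\lambda_i}$. Use this bound as $b_\tau$ in Proposition~\ref{prop:code}. Both the excess of the code length over the entropy of the layer, and the deviation of its information from that entropy, are then at most
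\[
Cw\sqrt{mp_i\lambda_i}=C(2^i/w)\sqrt{N\lambda_i}.
\]
The sum over all these layers is at most $e_0=C\sqrt{N\lambda}/z$. The failure probabilities add up to $O(e^{-\lambda})$.

\emph{Root cores.} If $\iota(U^N)\le h$ and these deviation bounds hold, then
\[
\Xi_*\le x_*:=h-NH(U|Y)+e_0+1.
\]
Apply Proposition~\ref{prop:code} to the system of Lemma~\ref{lem:flat}, with $p=1$ and
\[
b_\tau=\one[0<\tau\le K\Delta]\,\frac{x_*}{K\Delta}+a_\tau.
\]
The cores are then recovered except with probability $O(e^{-\lambda})$.

The total number of outputs is at most
\[
h+2e_0+2+C_0K^{-1/4}\sqrt{N\lambda\log K}.
\]
Choose $K$, then $\gamma$ and $G$, and then $z$, so that this is at most $h+\eta\sqrt{N\lambda}$. Next choose $A$ and $s$. Finally choose $c_*$ so large that Proposition~\ref{prop:code} applies in all cases. The error bound is an average over the random rows, so some fixed choice of rows satisfies it.
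\end{proof}

\section{Coding for the Wiretap Channel}\label{sec:wt}

Fix RVs $V\to X\to Y,Z$ as in Theorem~\ref{thm:ck}, not necessarily optimal. Assume that $P_V$ has full support and that $I_1=I(V;Y)$ exceeds $I_2=I(V;Z)$. Put $r=2L$. Choose a map $f$ on $\F_2^r$ such that, for uniform $U$, the probabilities of $f(U)$ are within $2^{-r}$ of those of $V$.

For a small constant $\eta_1>0$, let $\cA$ be the set of words $u^N$ such that each letter $v$ occurs among $f(u_1),\dots,f(u_N)$ within $\eta_1\sqrt N$ of $NP_V(v)$ times. By the central limit theorem, $\cA$ has density at least some constant $\alpha>0$.

The code is specified by a matrix $\mathbf H$ from Theorem~\ref{thm:source}, a syndrome $\mathbf s$, a $k\times rN$ matrix $\mathbf G$, and a polynomial $\varphi$ over $\F_{2^{k'}}$, where $k'=k-j$. These objects and the integers $k,j$ are chosen in the proof below. The message set is $\F_{2^{k'}}$, and we regard $\{0,1\}^j$ as a subset of it.

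\textbf{\emph{Encoding:}} Given $m$, draw $i\in\{0,1\}^j$ uniformly and form the \emph{label} $(i,m+\varphi(i))\in\F_2^k$. Draw uniform solutions of
\[
\mathbf Hu^N=\mathbf s,\qquad\mathbf Gu^N=\text{label}
\]
until one lies in $\cA$. If $N^2$ attempts fail, take an arbitrary word. Pass $f(u_1),\dots,f(u_N)$ through $P_{X|V}$ and transmit the result. The channel $P_{X|V}$ is simulated to $2N$ binary digits, which changes all probabilities by $o(2^{-N})$.

\textbf{\emph{Decoding:}} Compute $\hat u^N$ from $\mathbf s$ and $y^N$ with the decoder of Theorem~\ref{thm:source}. Write $\mathbf G\hat u^N=(i,m')$ and output $m'-\varphi(i)$.

\begin{theorem}\label{thm:main}
Fix a finite-alphabet memoryless wiretap channel, finite-valued RVs $V\to X\to Y,Z$ for it with $I(V;Y)>I(V;Z)$, and constants $\eta>0$, $a>0$, $0<\beta<1$. There is a constant $c$ with the following property. For all large $N$ and all
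\[
N^{-a}\le\epsilon\le\tfrac12,\qquad2^{-N^\beta}\le\delta\le\tfrac12,
\]
there is an $(N,\epsilon,\delta)$-code with
\[
\log|\cM|\ge N[I(V;Y)-I(V;Z)]-\sqrt{N\sV_1}\,Q^{-1}(\epsilon)-\sqrt{N\sV_2}\,Q^{-1}(\delta)-\eta\sqrt{N\log\frac1{\epsilon\delta}}.
\]
The code has a description of at most $N^c$ bits, from which it is encoded and decoded in time $N^c$. In particular, \eqref{eq:intro} holds whenever $C_s>0$.
\end{theorem}
\begin{proof}
Extend $i_1,i_2$ additively to words. For a constant $c_2$ depending on the channel and on $V$, put
\begin{align*}
\ell_1&=NI_1-\sqrt{N\sV_1}\,Q^{-1}(\epsilon)-c_2\eta_1\sqrt{N\log(1/\epsilon)},\\
\ell_2&=NI_2+\sqrt{N\sV_2}\,Q^{-1}(\delta)+c_2\eta_1\sqrt{N\log(1/\delta)}.
\end{align*}
If $c_2$ is large, there is a constant $\kappa\in(0,1)$ such that for every $u^N\in\cA$
\begin{equation}\label{eq:tails}
\Pr(i_1<\ell_1\mid u^N)\le(1-\kappa)\epsilon,\qquad\Pr(i_2>\ell_2\mid u^N)\le(1-\kappa)\delta.
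\end{equation}
Indeed, given $u^N$, the RV $i_2$ is a sum of independent bounded terms, with mean $NI_2+O(\eta_1\sqrt N)$ and variance $N\sV_2+O(\sqrt N)$. If $\sV_2=0$, it is constant. Otherwise Cram\'er's theorem \cite[Ch.~VIII]{petrov} bounds its tail at $x$ standard deviations by $Q(x)\exp O((1+x^3)/\sqrt N)$, for $0\le x=o(\sqrt N)$. Now use $Q(x+y)\le Q(x)e^{-y^2/2}$ for $x,y\ge0$, and $\log(1/\delta)=o(N)$. The argument for $i_1$ is the same.

\emph{Reliability:} Consider the source with $U$ uniform and $Y$ drawn from $P_{Y|V}(\cdot|f(U))$. Round its nonzero probabilities to rationals with negligible relative error. Then $\iota(U)=r-i_1(f(U);Y)+O(N^{-2})$, so \eqref{eq:source} holds.

Apply Theorem~\ref{thm:source} with $h=rN-\ell_1+1$ and $\lambda=\ln(8/\alpha\kappa\epsilon)$. Take its parameter $\eta$ so small that $\mathbf H$ has at most $h+\eta_1\sqrt{N\log(1/\epsilon)}$ rows. By \eqref{eq:tails}, a uniform word of $\cA$ is decoded with error probability at most $(1-3\kappa/4)\epsilon$.

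The cosets of $\ker\mathbf H$ in which $\cA$ has density below $\alpha'=\alpha\kappa/8$ contain at most a fraction $\kappa/8$ of $\cA$. So there is a coset in which $\cA$ has density at least $\alpha'$, and on whose intersection $\cC$ with $\cA$ the average error probability is at most $(1-\kappa/2)\epsilon$. Let $\mathbf s$ be its syndrome. Then
\begin{equation}\label{eq:size}
\log|\cC|\ge\ell_1-\eta_1\sqrt{N\log(1/\epsilon)}-O(1).
\end{equation}

\emph{Security:} Put $\vartheta=\min(\epsilon,\delta)/N$ and $k=\lfloor\log|\cC|-\ell_2-2\log(1/\vartheta)\rfloor$. Let $U^N$ be uniform on $\cC$, and let $P^*$ be the resulting distribution of $Z^N$. Let $P'$ be the restriction of the joint distribution of $(U^N,Z^N)$ to the event $i_2\le\ell_2$. Then
\[
\sum_{u^N,z^N}\frac{P'(u^N,z^N)^2}{P_Z^{\otimes N}(z^N)}\le\frac{2^{\ell_2}}{|\cC|}.
\]
Let $\mathbf G$ be uniformly random, so that two distinct words collide with probability $2^{-k}$. The Cauchy--Schwarz inequality gives the usual leftover hash bounds
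\[
\E\|P'_{\mathbf GU^N,Z^N}-\mathrm{Unif}\times P'_{Z^N}\|_1\le\sqrt{2^{k+\ell_2}/|\cC|}\le\vartheta,\qquad
\E\|P_{\mathbf GU^N}-\mathrm{Unif}\|_1\le\vartheta.
\]
Fix a matrix $\mathbf G$ for which both distances are at most $2\vartheta$.

The second bound forces $\mathbf G$ to map the coset onto $\F_2^k$. It also shows that, for all but a fraction $4\vartheta$ of the labels, each attempt of the encoder succeeds with probability at least $\alpha'/2$. Hence, for a uniform label, the pair formed by the label and the chosen word is within $O(\vartheta)$ of $(\mathbf GU^N,U^N)$ in total variation.

For a label $b$, let $\mathrm{err}(b)$ be its error probability and $\mathrm{leak}(b)=d_{\rm TV}(P_{Z^N|b},P^*)$. The mass omitted from $P'$ is at most $(1-\kappa)\delta$ by \eqref{eq:tails}. Averaging over the labels, we obtain
\begin{equation}\label{eq:avg}
\E\,\mathrm{err}\le(1-\kappa/2)\epsilon+O(\vartheta),\qquad\E\,\mathrm{leak}\le(1-\kappa)\delta+O(\vartheta).
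\end{equation}

\emph{Passing to every message:} Put $j=\lceil2\log(1/\vartheta)\rceil+3L$. Since $I_1>I_2$, for small $\eta_1$ and large $N$ we have $k'=\Theta(N)$ and $j\le k'$. Let $\varphi$ be a uniformly random polynomial of degree less than $2k'$. Its values are uniform and $2k'$-wise independent.

Fix $m$. The average over $i$ of $\mathrm{err}(i,m+\varphi(i))$ has mean $\E\,\mathrm{err}$. Its central moment of order $2k'$ is the same as for independent terms. By Hoeffding's inequality, the corresponding norm is $O(\sqrt{k'/2^j})\le\vartheta$. So the average exceeds its mean by more than $2\vartheta$ with probability at most $2^{-2k'}$. The same holds for $\mathrm{leak}$. A union bound gives one $\varphi$ for which both averages are within $2\vartheta$ of \eqref{eq:avg} for all $2^{k'}$ messages.

By convexity, the second average bounds $d_{\rm TV}(P_{Z^N|m},P^*)$. A uniform message gives a uniform label, so $\bar P$ is within $O(\vartheta)$ of $P^*$. Since $\vartheta=o(\min(\epsilon,\delta))$, both conditions in \eqref{eq:def} hold.

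\emph{Rate and complexity:} By \eqref{eq:size},
\[
k'\ge\ell_1-\ell_2-\eta_1\sqrt{N\log(1/\epsilon)}-O(\log(1/\vartheta)).
\]
The last term is $o(\sqrt{N\log(1/\epsilon\delta)})$. Taking $\eta_1\le\eta/(2c_2+2)$ gives the stated size. Apart from the source decoder, the algorithms use only Gaussian elimination, sampling and evaluation of $\varphi$, all of which take polynomial time.
\end{proof}

\begin{remark}
For an optimal $V$ and $\epsilon=\delta=N^{-a}$ with $a>1$, the gap to $C_s$ is $O(\sqrt{(\log N)/N})$, and $I(M;Z^N)=O(N^{1-a})$ for every message distribution. With $\delta=2^{-N^\beta}$ instead, the gap is $O(N^{-(1-\beta)/2})$. This holds for every $\beta<1$, while the leakage bound in \cite{gb} has $\beta<1/2$.
\end{remark}

\begin{remark}
The coefficient of $Q^{-1}(\epsilon)$ cannot be lowered in general: when $Z$ is constant, it meets the converse for ordinary channels of positive dispersion \cite{ppv}. We do not claim that \eqref{eq:ysp} is optimal for every wiretap channel. For example, one can trade reliability for secrecy by sometimes encoding a random message in place of the true one \cite[Theorem 10]{ysp}. That operation preserves polynomial complexity, so it applies to our codes as well.
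\end{remark}

\section{Conclusion}

We have shown that, on every finite-alphabet memoryless wiretap channel with positive secrecy capacity, polynomial-time codes come arbitrarily close to the second-order term of the random-coding bound \eqref{eq:ysp}, for $\epsilon,\delta\le1/2$. They need no key, and they are reliable and secure for every message.

Several questions remain. The degree of our polynomial grows as $\eta$ decreases, and we do not know whether a fixed polynomial, or the quasi-linear complexity of \cite{gb}, is compatible with an $o(\sqrt N)$ loss. We have not given a deterministic procedure for finding the code. Finally, \cite{gb} also treats the broadcast channel with confidential messages. An extension to that model would require one code that two receivers can both decode at their second-order limits, which our construction does not provide.

\begin{thebibliography}{99}
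\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.
\bibitem{btv} M. Bellare, S. Tessaro, and A. Vardy, ``Semantic security for the wiretap channel,'' in \emph{Proc. CRYPTO}, 2012.
\bibitem{ysp} W. Yang, R. F. Schaefer, and H. V. Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, pp. 4069--4093, 2019; arXiv:1706.03866.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 339--348, 1978.
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 3051--3073, 2009.
\bibitem{mv} H. Mahdavifar and A. Vardy, ``Achieving the secrecy capacity of wiretap channels using polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 6428--6443, 2011.
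\bibitem{sv} E. \c{S}a\c{s}o\u{g}lu and A. Vardy, ``A new polar coding scheme for strong security on wiretap channels,'' in \emph{Proc. IEEE ISIT}, 2013, pp. 1117--1121.
\bibitem{gb} T. C. Gulcu and A. Barg, ``Achieving secrecy capacity of the wiretap channel and broadcast channel with a confidential component,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1410.3422.
\bibitem{cb} R. A. Chou and M. R. Bloch, ``Polar coding for the broadcast channel with confidential messages: A random binning analogy,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{chou} R. A. Chou, ``Explicit wiretap channel codes via source coding, universal hashing, and distribution approximation, when the channels' statistics are uncertain,'' arXiv:2002.01924.
\bibitem{ma} H. Mahdavifar and F. Abbasi, ``Finite-length analysis of polar secrecy codes for wiretap channels,'' arXiv:2407.01401.
\bibitem{lb} L. Luzzi and V. Bioglio, ``Finite-blocklength performance of polar wiretap codes under a total variation secrecy constraint,'' arXiv:2603.28109.
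\bibitem{mktb} J. Mandalapu, T. Kann, A. Thangaraj, and M. R. Bloch, ``Finite-length empirical comparison of polar, PAC, and invertible-extractor secrecy codes over the wiretap BSC,'' arXiv:2604.19909.
\bibitem{gry} V. Guruswami, A. Riazanov, and M. Ye, ``Ar{\i}kan meets Shannon: Polar codes with near-optimal convergence to channel capacity,'' in \emph{Proc. ACM STOC}, 2020.
\bibitem{wd} H.-P. Wang and I. Duursma, ``Polar codes' simplicity, random codes' durability,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:1912.08995.
\bibitem{hy} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{hu} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{bl} M. Ben-Or and N. Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{Proc. IEEE FOCS}, 1985.
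\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{yag} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol. 28, 1999.
\bibitem{ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 44, 1978.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 2307--2359, 2010.
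\end{thebibliography}
\end{document}
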